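# Tight Bounds for Network Flow Deadline Scheduling with Fixed or Large Slack

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flows with fixed routes, sizes and deadlines arrive in a network, and a controller sets their rates to satisfy as many deadlines as possible. Suppose that routes have at most $H$ links, capacities differ by a factor of at most $\Lambda$, and every flow is given at least $q$ times the time it needs in an empty network. For every fixed $q>1$, we show that the optimal competitive ratio is $\Theta(H^{1/(\lceil q\rceil-1)})$. For $q\ge\log^3H$, it is $\Theta(\min\{\log H,\,1+\log(H\Lambda)/\log q\})$. In the latter range the same expression is also the order of the best offline polynomial-time approximation ratio, unless P=NP. Thus slack polynomial in $H\Lambda$ gives a constant ratio in every topology, whereas with unrestricted capacities no amount of slack removes a factor $\log H$. The algorithms are deterministic and run in polynomial time. The online lower bounds hold for randomized algorithms with unlimited computation.**

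## I. Introduction

Deadline-aware transport protocols such as [2], [3] are judged by how many flows finish on time. Gushchin, Tseng and Tang [1] posed this objective as a rate control problem on fixed routes. They proved that it has no constant ratio approximation unless P=NP, and built offline and online heuristics on a linear relaxation called LPA. These heuristics perform well in simulations, but have no worst-case guarantee.

In the hardness proof of [1], no flow has any time to spare. The simulations in [1], however, have a tightness parameter $q$, and more deadlines are met at $q=2$ than at $q=1$. This raises the question of what can be guaranteed once deadlines have slack, and how much slack is enough.

We answer it up to constant factors for fixed and for large slack. For routes of at most $H$ links, the optimal competitive ratio has order $H$ for fixed $q\in(1,2]$, order $\sqrt H$ for $q\in(2,3]$, and so on. With unrestricted capacities it reaches order $\log H$ at $q=\log H$ and never falls further. With comparable capacities it continues to fall, and becomes constant when $q$ is polynomial in $H$. No bound depends on the size of the network, the number of flows, or their sizes and durations.

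Several neighboring problems have been studied. Without slack, no deterministic algorithm is competitive even on one link [4]. With slack, constant ratios are known for weighted jobs on one resource [5] and for unweighted jobs on unrelated machines [6]. There a job never needs several distinct resources at once. Exponential link prices give logarithmic ratios for routing small calls with prescribed rates, with a dependence on the network size and the call durations [7]. Ratios logarithmic in the route length are known for unit packets on links of large capacity [9]; see [10] for later work.

The closest bounds in terms of $H$ concern online packing without a time dimension, where accepted items may be discarded. For items that use $H$ resources and at most a $1-\varepsilon$ fraction of each, Chan, Jiang, Tang and Wu [11] obtain ratio $O(H/\varepsilon^2)$. They prove randomized lower bounds of $\Omega(H/\log H)$, and of $\Omega(\log H/\log\log H)$ for tiny items. Tröbst and Udwani [12] obtain ratio $(1+o(1))\ln H$ for fractional hypergraph matching. To our knowledge, no earlier algorithm for the problem of [1] has a ratio bounded in terms of $H$ and $q$ alone.

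Two features separate this problem from online packing. First, a flow must be served over a period of time, during which arbitrarily shorter flows can obstruct different links of its route. An algorithm has to keep these losses from accumulating over time scales. Second, a flow with slack can wait, pause and catch up. Lower bounds that rely on immediate decisions therefore do not apply.

Section II gives the model and the main theorem. Section III proves the lower bounds, and section IV presents the algorithms. Section V lists what remains open.

## II. Problem Formulation

Subsection II-A recalls the model of [1], subsection II-B recalls its linear relaxation, and subsection II-C states the result. Logarithms have base 2, and $[n]=\{1,\dots,n\}$.

### A. Problem Setup

The network is a directed graph with link capacities $c(e)>0$ and one predefined route per source-destination pair. There are finitely many flows. Flow $f_i$ has a route $P_i$, a size $s_i>0$ and a lifespan $[r_i,d_i]$ of length $T_i$. A rate control assigns rates $x_i(t)\ge0$, which vanish outside the lifespan and obey

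$$\sum_{i:\,e\in P_i}x_i(t)\le c(e)\qquad\text{for all } e,t.$$

The flow is *satisfied* if $\int x_i\ge s_i$. The objective is the number of satisfied flows, and OPT denotes its offline maximum.

Let $c_i=\min_{e\in P_i}c(e)$. An instance has parameters $(H,q,\Lambda)$ if:

- every route has at most $H$ links;
- every flow has *slack* $q$, meaning $T_i\ge q\,s_i/c_i$;
- any two capacities differ by a factor of at most $\Lambda$, where $\Lambda=\infty$ is allowed.

An online algorithm knows the network and the parameters, and learns of $f_i$ at time $r_i$. It may abandon flows. It is $\alpha$-competitive if it satisfies at least $\mathrm{OPT}/\alpha$ flows in expectation on every instance. Let $\mathrm{CR}(H,q,\Lambda)$ be the infimum of such $\alpha$ over randomized algorithms.

### B. Linear Programming Approximation

LPA maximizes $\sum_i w_iy_i$ over rate controls with $y_i:=\frac1{s_i}\int x_i\le1$. The weights $w_i$ equal 1, except in subsection IV-A, where they may be any positive numbers. We also write LPA for the optimal value. It is an upper bound on OPT, and both algorithms are compared with it.

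### C. Main Result

Define

$$F=\min\Big\{\log H,\ 1+\frac{\log(H\Lambda)}{\log q}\Big\}.$$

**Theorem 1.** *Let $H\ge4$ and $1\le\Lambda\le\infty$.*

*(a) For every fixed $q>1$, $\mathrm{CR}(H,q,\Lambda)=\Theta(H^{1/(\lceil q\rceil-1)})$, with constants depending only on $q$.*

*(b) For $q\ge\log^3H$, $\mathrm{CR}(H,q,\Lambda)=\Theta(F)$, with absolute constants. If $\Lambda=\infty$, this holds for all $q\ge\log H$.*

*(c) There is an absolute constant $c_0>0$ such that, for any fixed $H$, $q\ge2$ and $\Lambda$ with $c_0F>1$, approximating OPT offline within a factor $c_0F$ is NP-hard.*

*The upper bounds in (a) and (b) are attained by deterministic polynomial-time algorithms, and hold against LPA.*

## III. Analysis

Subsection III-A lets us describe instances by sets of resources instead of routes. Subsections III-B and III-C prove the online lower bounds, and subsection III-D proves NP-hardness. For the online bounds it suffices, by Yao's principle, to bound the expected performance of every deterministic algorithm on a random instance. Nested random time windows were used for this purpose on one machine by Canetti and Irani [13].

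### A. From Resources to Routes

A *resource instance* consists of unit capacity resources and *jobs*. A job has a lifespan, a length $\tau$, a nonempty set of at most $h$ resources, and a multiplicity $m$ that divides a fixed integer $D$. It consists of $m$ flows. Each flow runs at a speed $\xi(t)\in[0,1]$ and uses $\xi(t)/m$ of every resource of its job. It is satisfied if $\int\xi\ge\tau$. We call $\int\xi/m$ the *volume* it sends.

**Lemma 1.** *A resource instance can be realized in a network, with $s_i/c_i=\tau$ for every flow, in either of two ways:*

*(i) with routes of at most $2h$ links, capacity ratio at most $D$, and the same feasible schedules;*

*(ii) with routes of at most $2hD$ links and equal capacities. Here every feasible rate control gives feasible speeds, and every schedule in which each resource serves one job at a time is feasible.*

*Proof:* For (i), make the resources vertex-disjoint unit links. Add a unit connecting link from the head of each to the tail of every other. A flow has size $\tau/m$ and its own source, which is joined to its first resource by a link of capacity $1/m$. It then visits its resources in any fixed order, and its rate is $\xi/m$. A connecting link carries only traffic from the preceding resource, so it adds no constraint.

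For (ii), replace each resource by $D$ copies, and give the $m$ flows of a job disjoint sets of $D/m$ copies each. Apply (i), treating each flow as a job of multiplicity one. Averaging the constraints of the $D$ copies gives the original constraint. ■

For a random instance, the network contains a source for every flow that could arrive. It therefore reveals nothing about the random choices.

### B. Fixed Slack

The first construction uses bandwidth sharing to make slack useless.

**Example 1 (slack that cannot be used).** *Three flows have lifespan $[0,1]$ and size $1/2$, and every two of them share a unit link. Each has slack 2. If all are satisfied, then every two rates sum to 1 almost everywhere, so every rate is $1/2$. No flow can wait or pause.*

**Proposition 1.** *For all $q>1$ and $H\ge1$, $\mathrm{CR}(H,q,1)\ge H^{1/b}/48$, where $b=\lceil q\rceil-1$.*

*Proof:* Let $n\ge b+1$ and $L=(b+1)n^2$. All jobs will have multiplicity one and slack exactly $b+1\ge q$.

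*Windows.* Each window $J$ carries a set $S_J\subseteq[n]^L$. The level-0 window is $[0,1)$ and carries all of $[n]^L$. A window $J$ of level $k<L$ is cut into consecutive thirds $J_1,J_2,J_3$, and receives an independent uniform secret $\sigma_J\in[n]$. The intervals $J_2$ and $J_3$ are windows of level $k+1$, with

$$S_{J_2}=\{z\in S_J:z_{k+1}\ne\sigma_J\},\qquad S_{J_3}=\{z\in S_J:z_{k+1}=\sigma_J\}.$$

At each level the sets $S_J$ partition $[n]^L$.

*Flows.* At the start of a window $J$ of level $k<L$, release a flow $(J,z,\gamma)$ for every $z\in S_J$ and every *channel* $\gamma\in[n]$. Its lifespan is $J_1\cup J_2$, and its length is $|J_1\cup J_2|/(b+1)$. It uses a resource $(z,\gamma)$, which is common to all windows.

A *group* consists of the $n^2$ flows of one window whose vectors $z$ agree outside coordinate $k+1$. There are $\Gamma=Ln^{L-1}$ groups. Each group has a private resource for every set of $b+1$ channels, used by those of its flows whose channel is in the set. Every flow thus uses $h=\binom{n-1}{b}+1$ resources. Call a flow *right* if $z_{k+1}=\sigma_J$, and *wrong* otherwise.

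*Offline schedule.* Run every right flow at rate $1/(b+1)$. Each private resource serves $b+1$ of them. If $(J,z,\gamma)$ is right, then all flows of higher level that use $(z,\gamma)$ live inside $J_3$, after its deadline. The schedule is therefore feasible, and $\mathrm{OPT}\ge n\Gamma$.

*Online bound.* Call a group *full* if at least $b+2$ of its flows are satisfied. The other groups contribute at most $(b+1)\Gamma$ flows.

Take any $b+2$ satisfied flows in a full group. Every $b+1$ of them share a private resource, and their total size equals its capacity over the lifespan. Hence every $b+1$ of these rates sum to 1 almost everywhere. It follows that every satisfied flow in a full group has rate $1/(b+1)$ almost everywhere in its lifespan.

Let $J(z)$ be the level-$L$ window that carries $z$. The lifespan of every wrong flow on $(z,\gamma)$ contains $J(z)$. So at most $b+1$ wrong flows on this resource are satisfied in full groups. Over all resources this gives at most $(b+1)n^{L+1}=\Gamma$ flows.

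Finally, call a flow of $J$ *early* if its rate is $1/(b+1)$ almost everywhere in $J_1$. Averaging the constraints of the private resources shows that a group has total rate at most $n/(b+1)$. It therefore has at most $n$ early flows. The secret $\sigma_J$ does not affect the input before $J_2$, so each early flow is right with probability $1/n$. The expected number of satisfied right flows in full groups is thus at most $\Gamma$.

In total, the algorithm satisfies at most $(b+3)\Gamma$ flows in expectation. Its ratio is at least $n/(b+3)$.

Choose $n=1+\lfloor(b/3)(H/4)^{1/b}\rfloor$. Then $n/(b+3)\ge H^{1/b}/48$. If $n\le b$, the claimed bound is below 1 and there is nothing to prove. Otherwise

$$2h\le4\binom{n-1}{b}\le4\big(3(n-1)/b\big)^b\le H,$$

and Lemma 1(i) applies with $D=1$. ■

### C. Large Slack

We now obstruct a flow throughout its lifespan except in one slot. The number of resources per job will not depend on the number of slots. The device is a pair of sets that together miss exactly one slot, as in the edges of an odd graph.

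**Proposition 2.** *For all $H\ge4$, $q\ge2$ and $\Lambda\ge1$, $\mathrm{CR}(H,q,\Lambda)=\Omega(F)$.*

*Proof:* Let $N=\lceil q\rceil$, let $K\ge1$ be an integer, and put $D=(2N)^{K-1}$.

*Resources.* For each $A\subseteq[N]$ and $z\in\{0,1\}^K$, take a complete binary tree $(A,z)$ of depth $K$. The resources are the leaves of these $2^{N+K}$ trees.

*Windows.* The level-0 window is $[0,1)$. A window $J$ of level $k<K$ is cut into $N$ equal *slots*. The two halves of each slot are windows of level $k+1$. Slot $x$ of $J$ receives an independent uniform secret $\sigma=\sigma(J,x)\in[K]$.

A window of level $k$ has a *pointer* to a vertex of depth $k$ in every tree. In a half of slot $x$, the pointer in tree $(A,z)$ is a child of the pointer of $J$. It is the right child if

- $x\in A$, or
- the half is the second one and $z_\sigma=0$.

Otherwise it is the left child. A resource is *hot* at time $t$ if the level-$K$ window containing $t$ points to it. At every time each tree has exactly one hot leaf, which lies below the pointers of all current windows.

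*Jobs.* At the start of a window $J$ of level $k<K$, release one job for each choice of

- a slot $x$;
- one of the $2^{N-2}$ unordered partitions $\{A,A'\}$ of $[N]\setminus\{x\}$, with empty parts allowed;
- a label $\lambda\in[K]$.

The job has lifespan $J$ and length $|J|/N$. In every tree $(A,z)$ or $(A',z)$ with $z_\lambda=1$, it uses all leaves below the right child of the pointer of $J$. These are at most $4^K/2$ resources. Its multiplicity is $(2N)^{K-1-k}$, so every flow in the instance needs the same volume $s=1/(ND)$. We call $x$ the job's *own slot*. The job is *correct* if $\lambda=\sigma(J,x)$.

*Offline schedule.* Run all flows of each correct job at speed 1 during its own slot. Different correct jobs of one slot use different trees. In every tree that such a job uses, the pointer moves left in both halves of the slot. The job therefore shares no resource with any job of higher level released in that slot.

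So each resource serves one job at a time. Each level sends volume $2^{N-2}$, and the total is $V=K2^{N-2}$. Thus $\mathrm{OPT}\ge V/s$.

*Online bound.* Call a flow *exposed* at time $t$ if at least $2^{K-1}$ of its resources are hot. Sum the capacity constraints of the $2^{N+K}$ hot resources and integrate over $[0,1)$. For every feasible schedule, this gives

$$\text{total volume sent by flows while exposed}\ \le\ 2^{N+1}=8V/K.\tag{1}$$

A flow is exposed during every slot $y$ of its lifespan other than its own. Indeed, $y$ belongs to $A$ or $A'$, so the pointer moves right in $2^{K-1}$ of its trees.

A flow of an incorrect job is also exposed during the second half of its own slot. There are $2^{K-2}$ vectors with $z_\lambda=1$ and $z_\sigma=0$, and each gives two trees in which the pointer moves right.

Let $Y$ be the volume that correct jobs send in the first halves of their own slots. Fix $J$, $x$ and $\{A,A'\}$, and consider the $K$ corresponding jobs. For each $z$, those with $z_\lambda=1$ share a resource. Averaging over $z$ shows that the $K$ jobs together send at most 2 units of volume per unit time. They thus send at most $|J|/N$ in the first half of slot $x$. The secret $\sigma(J,x)$ has not yet affected the input, so the correct job receives a $1/K$ share in expectation. Summing gives $\mathbb E\,Y\le V/K$.

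A flow sends at most $s/2$ in either half of its own slot. Hence every satisfied flow contributes at least $s/2$ to the sum of $Y$ and the exposed volume. By (1), at most $18V/(Ks)$ flows are satisfied in expectation. The ratio is at least $K/18$.

*Parameters.* Lemma 1(i) applies if $4^K\le H$ and $(2N)^K\le\Lambda$. Lemma 1(ii) applies if $(8N)^K\le H$. Since $8N\le q^5$, we may take

$$K=\Big\lfloor\frac15\max\Big\{\min\Big\{\log H,\frac{\log\Lambda}{\log q}\Big\},\ \frac{\log H}{\log q}\Big\}\Big\rfloor\ \ge\ \Big\lfloor\frac{F-1}{10}\Big\rfloor.\tag{2}$$

If this number is zero, then $F$ is bounded and the claim is trivial. ■

### D. NP-hardness

We use the following standard consequence of the PCP theorem. The amplification by expander walks is that of Alon, Feige, Wigderson and Zuckerman [15].

**Lemma 2.** *There is a constant $C$ for which the following problem is NP-hard for every integer $K\ge2$. Given a graph of maximum degree at most $K^C$, partitioned into $\kappa$ cliques, distinguish independence number $\kappa$ from independence number at most $\kappa/K$.*

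*Proof:* By [14], for some $\eta>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $1-\eta$ fraction of the clauses can be satisfied. This holds when each variable occurs five times.

Place a constant-degree expander on the clauses, and consider all $\kappa$ walks of a suitable length $O(\log K)$. Any set of at most a $1-\eta$ fraction of the clauses contains at most $\kappa/K$ of these walks [15].

Create a vertex for each walk and each consistent choice of one literal from every clause on it. Join two vertices if they come from the same walk or contain opposite literals. The degree is $2^{O(\log K)}$. A satisfying assignment gives an independent set of size $\kappa$. Conversely, an independent set extends to an assignment that satisfies all clauses on its walks. ■

**Proposition 3.** *Part (c) of Theorem 1 holds.*

*Proof:* Choose $K$ by (2), with $H/2$ in place of $H$. Taking $c_0$ small, we may assume that $F$ is large, and hence so is $H$. Then $K=\Omega(F)$, and $K\le\log H$ gives $2K^C\le H/2$.

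In the network instance of Proposition 2, fix the secrets arbitrarily and keep only the correct jobs. This leaves a fixed instance with $n_0=V/s$ flows, all of which can be satisfied together.

Given a graph as in Lemma 2, take one copy of the network for each clique. For each flow $f$ and vertex $v$, create a flow $(f,v)$ with its own source. It follows the route of $f$ in the copy belonging to the clique of $v$. For each edge $vv'$ and each $f$, append one new common link to the routes of $(f,v)$ and $(f,v')$, with the bottleneck capacity of $f$. Including connecting links, routes grow by at most $2K^C$ links. The instance has parameters $(H,q,\Lambda)$ and polynomial size.

If there is an independent set of size $\kappa$, use its vertices and run the offline schedule in every copy. This satisfies $\kappa n_0$ flows.

Suppose instead that the independence number is at most $\kappa/K$. A new link can carry only the size of $f$ during the own slot of $f$. So, for each $f$, the vertices $v$ for which $(f,v)$ sends more than half its size in that slot form an independent set. This accounts for at most $\kappa n_0/K$ flows.

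Every other satisfied flow sends volume at least $s/2$ while exposed. Inequality (1) uses only capacity constraints, so it holds in each copy. There are thus at most $16\kappa n_0/K$ such flows. The gap between the two cases is at least $K/17=\Omega(F)$. ■

## IV. Algorithmic Solutions

Subsection IV-A gives an algorithm for arbitrary capacities and weights. Subsection IV-B gives a better one for large slack and bounded capacity ratio. Subsection IV-C completes the proof of Theorem 1.

### A. Arbitrary Capacities: Expiring Prices

The algorithm uses multiplicative link prices, as in [7], [8]. Two choices make its ratio independent of durations. The price increase caused by a flow expires after a time proportional to its lifespan. Also, a new flow is charged the price that will remain at its deadline.

Let $b$ be an integer with $b<q\le2b$. Put $\varepsilon=1-b/q\le1/2$, and choose $a$ such that

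$$\mu:=(1+a/b)^b\ge8H/\varepsilon.$$

Number the flows in order of arrival, breaking ties arbitrarily, and define

$$\rho_i=\frac{s_i}{(1-\varepsilon)T_i},\qquad v_i=\frac{w_i}{(1-\varepsilon)T_i},\qquad u_{ie}=\frac{\rho_i}{c(e)},\qquad \bar d_i=r_i+\frac{2T_i}{\varepsilon}.$$

The slack condition gives $u_{ie}\le1/b$ for $e\in P_i$.

> **Algorithm 1: Expiring prices**
>
> 1. When $f_i$ arrives, compute a price $p_{ie}$ for each $e\in P_i$. It is the sum of the marks $\pi_{je}$ of the admitted flows $j<i$ with $e\in P_j$ and $\bar d_j\ge d_i$.
> 2. If $\sum_{e\in P_i}s_ip_{ie}>w_i$, reject $f_i$. Otherwise admit it, and leave on each $e\in P_i$ the mark
> $$\pi_{ie}=a\,u_{ie}\,p_{ie}+\frac{a\,v_i}{H\,c(e)}.$$
> 3. An admitted flow is *active* throughout $[r_i+\varepsilon T_i/2,\ d_i]$, even if it finishes earlier. On each link $e$, lay intervals of lengths $u_{ie}$ for its active flows end to end from 0, latest arrival first. Let $\ell_{ie}(t)$ be the fraction of the interval of $f_i$ that lies beyond 1.
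> 4. Give each active flow the rate $\rho_i(1-\ell_i(t))$, where $\ell_i=\max_{e\in P_i}\ell_{ie}$.

On each link, a flow uses at most the part of its interval inside $[0,1]$. The rates are therefore feasible.

**Proposition 4.** *Algorithm 1 satisfies flows of total weight at least $\mathrm{LPA}/(2+16a/\varepsilon)$.*

*Proof:* Let $W$ be the total admitted weight. The admission rule gives, for every admitted flow,

$$\sum_{e\in P_i}c(e)\pi_{ie}\le2av_i.\tag{3}$$

*The admitted weight is large.* Let $p_e(t)$ be the sum of the marks $\pi_{je}$ with $r_j\le t\le\bar d_j$. Then $p_e(t)\ge p_{ie}$ throughout the lifespan of $f_i$. For any LPA solution $(x,y)$ and any rejected flow,

$$w_iy_i\le\sum_{e\in P_i}p_{ie}\,s_iy_i\le\sum_{e\in P_i}\int p_e(t)\,x_i(t)\,dt.$$

By the capacity constraints and (3), the rejected flows contribute at most

$$\sum_ec(e)\int p_e\ \le\sum_{j\text{ admitted}}\frac{2T_j}{\varepsilon}\cdot2av_j\ \le\ \frac{8a}{\varepsilon}W.$$

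Hence $\mathrm{LPA}\le(1+8a/\varepsilon)W$.

*At least half of it is satisfied.* Suppose that flows $j<k$ are active at the same time. Then $r_k+\varepsilon T_k/2\le d_j$. Since $r_j\le r_k$,

$$d_k\le r_k+\frac2\varepsilon(d_j-r_k)\le r_j+\frac2\varepsilon(d_j-r_j)=\bar d_j.$$

So on every link they share, the price of $f_k$ included the mark of $f_j$.

Fix a time and a link $e$. Relabel its active flows $1,\dots,M$ in order of arrival, and let $Q_k$ be the sum of the first $k$ of their marks on $e$. We have just shown that $p_{ke}\ge Q_{k-1}$. Therefore

$$Q_k\ge(1+au_{ke})Q_{k-1}+\frac{av_k}{Hc(e)},$$

and consequently

$$c(e)Q_M\ge\frac aH\sum_{k}v_k\prod_{j>k}(1+au_{je}).\tag{4}$$

Suppose that $\ell=\ell_{ke}>0$. Then

$$\sum_{j>k}u_{je}\ge1-(1-\ell)u_{ke}\ge\frac{b-1+\ell}{b}.$$

Consider vectors with entries in $[0,1/b]$ and sum exactly $(b-1+\ell)/b$. The concave function $\sum_j\log(1+au_j)$ attains its minimum over them at a vertex. At a vertex, the nonzero entries are $b-1$ copies of $1/b$ and one copy of $\ell/b$. By monotonicity,

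$$\prod_{j>k}(1+au_{je})\ge(1+a/b)^{b-1}(1+a\ell/b)\ge\mu\ell.$$

Insert this in (4), sum over the links and apply (3). At every time we obtain

$$\sum_{i\text{ active}}v_i\,\ell_i(t)\le\frac{2H}{\mu}\sum_{i\text{ active}}v_i\le\frac\varepsilon4\sum_{i\text{ active}}v_i.$$

Multiplying by $1-\varepsilon$ and integrating gives $\sum_i(w_i/T_i)\int\ell_i\le\varepsilon W/4$, where each integral is over the active period.

An admitted flow is active for time $(1-\varepsilon/2)T_i$ and needs time $(1-\varepsilon)T_i$ at rate $\rho_i$. It can fail only if $\int\ell_i>\varepsilon T_i/2$. The failed flows thus have weight at most $W/2$. ■

The same guarantee holds against the offline optimum for *coflows*. A coflow is a set of flows with a common lifespan that counts only if all its members finish. Let $P_i$ be the union of their routes, and let $s_{ie}$ be their total size on link $e$. Assume $|P_i|\le H$ and $s_{ie}\le c(e)T_i/q$. Use $s_{ie}$ in place of $s_i$ in $u_{ie}$ and in the admission rule, and slow all members by the factor $1-\ell_i$. The proof is unchanged, because it uses only that a satisfied coflow moves $s_{ie}$ across each link $e$ during its lifespan.

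### B. Bounded Capacity Ratio: Block LPA

Like the online heuristic of [1], the second algorithm repeatedly solves a version of LPA. It does so separately for different classes of flows, with classification in the spirit of [18]. Large slack allows each class to cover a wide range of sizes.

Put $B=\lceil2\log(4H)\rceil$. The following rounding step is standard [16], [17], and we include its proof.

**Lemma 3.** *Let $0\le\alpha_{ie}\le1/B$, with $\alpha_{ie}=0$ for $e\notin P_i$. Suppose that $y_i\in[0,1]$ and $\sum_i\alpha_{ie}y_i\le1$ for all $e$. In deterministic polynomial time one can find a set $S$ with $|S|\ge\frac16\sum_iy_i$ and $\sum_{i\in S}\alpha_{ie}\le1$ for all $e$.*

*Proof:* Let $X_i$ be independent Bernoulli variables with means $y_i/3$, and set

$$\Phi=\sum_iX_i\Big(1-2^{-B}\sum_{e\in P_i}\prod_k(1+B\alpha_{ke}X_k)\Big).$$

Given $X_i=1$, each product has expectation at most $2\exp(B/3)\le2\cdot2^{B/2}$. Since $2^{B/2}\ge4H$, we get $\mathbb E\,\Phi\ge\frac16\sum_iy_i$. The method of conditional expectations finds an outcome with at least this value.

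On an overloaded link the product exceeds $2^B$, because $1+x\ge2^x$ on $[0,1]$. Deleting all chosen flows that cross an overloaded link therefore leaves at least $\Phi$ flows. ■

Scale the capacities to lie in $[1,\Lambda]$. Suppose that integers $\theta\ge2$ and $g$ satisfy

$$\theta^{g-1}\ge8H\Lambda,\qquad q\ge4\theta gB.\tag{5}$$

Flow $f_i$ has *class* $j\in\mathbb Z$ if $\theta^j\le s_i/c_i<\theta^{j+1}$. For class $j$, cut time into *blocks* of length $\beta_j=q\theta^j/2$. Each lifespan has length at least $2\beta_j$, so it contains a block of its class.

> **Algorithm 2: Block LPA**
>
> 1. At the start of a class-$j$ block, the *candidates* are the class-$j$ flows that have not yet been selected and whose lifespans contain the block. For $e\in P_i$, put $\alpha_{ie}=2gs_i/(c(e)\beta_j)$.
> 2. Maximize $\sum_iy_i$ over the candidates, subject to $\sum_i\alpha_{ie}y_i\le1$ and $0\le y_i\le1$. Select a set by Lemma 3. The selected flows are *active* during this block, with nominal rates $\rho_i=2s_i/\beta_j$.
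> 3. Let $u_{je}(t)$ be the total nominal rate of the active class-$j$ flows on $e$, divided by $c(e)/g$. Put $U_{je}=\sum_{m\ge1}u_{j-mg,\,e}$.
> 4. Give an active flow of class $j$ the rate $\rho_i(1-\ell_i)$, where $\ell_i=\min\{1,\sum_{e\in P_i}U_{je}\}$.

Lemma 3 applies because $\alpha_{ie}\le4g\theta/q\le1/B$. Every block with a candidate selects at least one flow, so there are no more linear programs than flows.

**Proposition 5.** *Under (5), Algorithm 2 is feasible and satisfies at least $\mathrm{LPA}/(2+72g)$ flows.*

*Proof:* *Feasibility.* Step 2 ensures that $u_{je}\le1$. Also,

$$\max\{0,1-U_{je}\}\le\prod_{m\ge1}(1-u_{j-mg,e}).$$

The classes with any one residue modulo $g$ therefore load $e$ by at most

$$\frac{c(e)}g\sum_ju_{je}\prod_{m\ge1}(1-u_{j-mg,e})\le\frac{c(e)}g,$$

since the sum over that residue telescopes. Summing over the $g$ residues proves feasibility.

*Many flows are selected.* Let $W$ be the number of selected flows. Take an optimal LPA solution and consider the class-$j$ flows that are never selected. Attribute their traffic to the blocks in which it is sent. If such a block is not contained in the flow's lifespan, attribute the traffic instead to the adjacent block that is.

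A block receives traffic from at most three blocks, and hence at most $3c(e)\beta_j$ on link $e$. Each flow attributed to it is a candidate there. The attributed fractions, divided by $6g$, are thus feasible in step 2. By Lemma 3, the flows that are never selected contribute at most $36gW$ in total. So $\mathrm{LPA}\le(1+36g)W$.

*At least half are satisfied.* Fix a time, and write $j(k)$ for the class of $f_k$. A flow of class $j$ has $\theta^j\le s_i\le\Lambda\theta^{j+1}$, and its class has nominal rate at most $c(e)/g$ on $e$. With sums over active flows,

$$\begin{aligned}
\sum_i\frac{\rho_i}{s_i}\ell_i
&\le\sum_e\sum_j\theta^{-j}\,\frac{c(e)}g\,U_{je}
=\sum_k|P_k|\,\rho_k\sum_{m\ge1}\theta^{-j(k)-mg}\\
&\le2H\Lambda\theta^{1-g}\sum_k\frac{\rho_k}{s_k}
\le\frac14\sum_k\frac{\rho_k}{s_k}.
\end{aligned}$$

Over its block, each selected flow has $\int\rho_i/s_i=2$. The left side therefore integrates to at most $W/2$. A flow that fails contributes more than 1 to this integral, so at most $W/2$ selected flows fail. ■

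### C. Proof of Theorem 1

Propositions 1 and 2 give the lower bounds in (a) and (b), and Proposition 3 gives (c). It remains to choose the parameters of the algorithms.

For (a), take $b=\lceil q\rceil-1$ and $a=\lceil b((8H/\varepsilon)^{1/b}-1)\rceil$. Proposition 4 gives the ratio

$$O\big(b\,\varepsilon^{-1}(H/\varepsilon)^{1/b}\big),\qquad\varepsilon=1-b/q.\tag{6}$$

If $q\ge\log H$, take $b=\lfloor\frac12\log H\rfloor$ and treat the instance as having slack $2b$. Then $\varepsilon=1/2$, and (6) is $O(\log H)$. This proves (b) for $\Lambda=\infty$.

Now let $\Lambda<\infty$ and $q\ge\log^3H$. If $q$ is below a suitable absolute constant, then $H$ is bounded and Algorithm 1 has a constant ratio. Otherwise put

$$\theta=\lfloor q^{1/4}\rfloor,\qquad g=1+\Big\lceil\frac{\log(8H\Lambda)}{\log\theta}\Big\rceil=O\Big(1+\frac{\log(H\Lambda)}{\log q}\Big).$$

If $g>\log H$, then $\log H=O(F)$ and Algorithm 1 suffices. If $g\le\log H$, then $g=O(F)$ and

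$$4\theta gB=O(q^{1/4}\log^2H)=O(q^{11/12}).$$

So (5) holds, and Proposition 5 gives the ratio $O(F)$. ■

## V. Conclusion

We have determined the order of the optimal competitive ratio of network flow deadline scheduling for every fixed slack $q>1$ and for all $q\ge\log^3H$. In the second range, knowledge of the future improves the worst-case ratio of polynomial-time algorithms by at most a constant factor, unless P=NP. The same guarantees bound the gap between the LPA benchmark of [1] and the true optimum.

Between the two ranges, our bounds are not tight. For integer $2\le q<\log H$, the bound (6) exceeds that of Proposition 1 by a factor $O(q^2)$. For finite $\Lambda$ and $\log H\le q<\log^3H$, the gap is $O(\log\log H)$. The dependence on $q$ just above an integer is also open. Finally, our lower bounds use general topologies, so better ratios may be possible on trees.
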